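# A short proof of the applicability criterion for Gaussian importance sampling in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the Au–Beck criterion for importance sampling in high dimensions, with one necessary correction. The uncertain parameters are standard Gaussian and the failure probability is bounded away from zero. The sampling density is Gaussian, with principal standard deviations $s_i>1/\sqrt2$ that do not depend on the dimension. It is shown that the coefficient of variation of the estimator is bounded if and only if that of the importance sampling quotient is, and if and only if the center of the density and $\sum_i(s_i-1)^2$ are bounded. The published condition, which allows only finitely many $s_i\ne1$, is sufficient but not always necessary, and the exceptions are determined exactly. The proof uses one application of Hölder's inequality and one scalar Gaussian integral.

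*Keywords:* Hellinger affinity; Importance sampling; Monte Carlo simulation; Reliability

## 1. Introduction

Reliability models often contain thousands of uncertain parameters, so it matters whether a simulation method keeps its accuracy as their number $n$ grows. Let $q$ be the probability density function (PDF) of the parameters, and let $F\subset\mathbb R^n$ be a measurable failure region with indicator $\mathbb I_F$. Given a positive *importance sampling density* (ISD) $f$, the failure probability is

$$P(F)=\int_F q(\theta)\,d\theta=\mathrm E_f[\mathbb I_FR],\qquad R=q/f. \tag{1}$$

It is estimated by averaging $\mathbb I_FR$ over $N$ independent samples from $f$. The coefficient of variation (c.o.v.) of this average is $\Delta_{IS}/\sqrt N$. The *unit c.o.v.* $\Delta_{IS}$ and the c.o.v. $\Delta_R$ of the *importance sampling quotient* $R$ satisfy

$$1+\Delta_{IS}^2=\frac{\mathrm E_f[\mathbb I_FR^2]}{P(F)^2},\qquad 1+\Delta_R^2=\mathrm E_f[R^2]. \tag{2}$$

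The main result of Au and Beck [1, Proposition 2] characterizes the Gaussian ISDs for which $\Delta_{IS}$ stays bounded, when $q$ is standard Gaussian and $P(F)$ does not vanish. Their argument starts from the identity

$$1+\Delta_{IS}^2=\frac{Q}{P(F)^2}\,(1+\Delta_R^2), \tag{3}$$

where $Q$ is the probability of $F$ under a third Gaussian distribution that depends on $f$. The difficulty lies in necessity: for an arbitrary sequence of failure regions, one must exclude that $Q$ decays fast enough to offset the growth of $\Delta_R$. For the details, and for a more general condition on the ISD, they refer to Au's thesis [2]. The comparison made here is with the route described in [1]. The text of the thesis proof was not consulted, and no priority is claimed for the corrected condition.

Later studies have explained the loss of accuracy geometrically [3] and have related the sample size to divergences between densities [4–6], including the Hellinger distance [6]. Relative entropy is used in [7] for Gaussian problems with non-vanishing failure probability. For a Gaussian ISD, that approach brings in the mean and covariance of the conditional PDF $q(\cdot\mid F)$, which need their own estimates. Identity (3) is extended to other moments in [8, Lemma 10], again with a factor that depends on $F$.

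The idea used here is to bound $\Delta_{IS}$ from below through the moment of $R$ of order $1/2$. This removes the shape of $F$ in the first step, so that neither $Q$ nor any conditional moment appears. The use of this moment to compare product measures is due to Kakutani [9]. Square-summability conditions are familiar from the Feldman–Hájek theorem [10,11] and from the theory of contiguity [12]. None of these results is invoked in the proof.

Section 2 fixes the setting. Sections 3 and 4 give the inequality and the integral, and Section 5 deduces the criterion, together with a by-product on random pre-samples. Section 6 gives examples, including a counterexample to the published form of the condition.

## 2. Definition of applicability

The dimension $n$ runs through any fixed infinite set of positive integers. All objects may depend on $n$ unless stated otherwise, and "bounded" means bounded uniformly in $n$. The following definition and standing assumption are adapted from [1].

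**Definition 1.** A sequence of ISDs is *applicable in high dimensions* if $\Delta_{IS}$ is bounded.

**Postulate 1.** There is a constant $\varepsilon>0$ such that $P(F)\ge\varepsilon$ for all $n$.

## 3. Concept of Hellinger affinity

The *Hellinger affinity* of $q$ and $f$ is

$$\rho=\int\sqrt{q(\theta)f(\theta)}\,d\theta=\mathrm E_f[R^{1/2}].$$

**Proposition 1.** *For any PDF $q$, any positive PDF $f$ and any $F$ with $P(F)>0$,*

$$\frac{P(F)}{\rho^2}\ \le\ 1+\Delta_{IS}^2\ \le\ \frac{1+\Delta_R^2}{P(F)^2}. \tag{4}$$

**Proof.** Hölder's inequality with exponents $3$ and $3/2$ gives

$$P(F)=\mathrm E_f\big[(\mathbb I_FR^2)^{1/3}(R^{1/2})^{2/3}\big]\le \mathrm E_f[\mathbb I_FR^2]^{1/3}\rho^{2/3}.$$

Cubing and dividing by $P(F)^2\rho^2$ yields the lower bound. The upper bound follows from (2) and $\mathbb I_F\le1$. □

The upper bound already appears in [1]. The lower bound is an instance of the classical interpolation between moments that also makes Rényi divergences monotone in their order [13].

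## 4. Basic Gaussian integral

From now on $q$ is standard Gaussian. Let $f$ be Gaussian with mean $\tilde\theta$ and a covariance matrix $C$ with eigenvalues $s_1^2,\dots,s_n^2$, where $s_i>0$. Since $q$ is invariant under orthogonal maps, we may use orthonormal eigenvectors of $C$ as axes. Let $z_1,\dots,z_n$ be the coordinates of $\tilde\theta$ in these axes, so that $\sum_i z_i^2=\|\tilde\theta\|^2$. Both densities now factorize, and so does $\mathrm E_f[R^\alpha]=\int q^\alpha f^{1-\alpha}$.

Consider one factor, and suppose that $c=\alpha s^2+1-\alpha>0$. Completing the square,

$$\alpha x^2+(1-\alpha)\frac{(x-z)^2}{s^2}=\frac{c}{s^2}\Big(x-\frac{(1-\alpha)z}{c}\Big)^2+\frac{\alpha(1-\alpha)z^2}{c}.$$

Hence, with $\phi$ the scalar standard Gaussian PDF, we obtain the standard formula

$$\int\phi(x)^\alpha\Big[\frac1s\,\phi\Big(\frac{x-z}{s}\Big)\Big]^{1-\alpha}dx=\frac{s^\alpha}{\sqrt c}\exp\Big(\frac{\alpha(\alpha-1)z^2}{2c}\Big). \tag{5}$$

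Taking $\alpha=1/2$ gives

$$\rho^{-2}=\prod_{i=1}^n\Big[1+\frac{(s_i-1)^2}{2s_i}\Big]\exp\Big(\frac{z_i^2}{2(1+s_i^2)}\Big). \tag{6}$$

When all $s_i>1/\sqrt2$, taking $\alpha=2$ gives

$$(1+\Delta_R^2)^2=\prod_{i=1}^n\Big[1+\frac{(s_i^2-1)^2}{2s_i^2-1}\Big]\exp\Big(\frac{2z_i^2}{2s_i^2-1}\Big). \tag{7}$$

## 5. Analysis of applicability

### 5.1. ISD with a single center

**Proposition 2.** *Let $q$ and $f$ be as in Section 4, with all $s_i>1/\sqrt2$, and let Postulate 1 hold. Suppose that either*

*(a) each $s_i$ is independent of $n$; or*

*(b) there is a constant $\delta>0$ with $2s_i^2-1\ge\delta$ for all $i$ and $n$.*

*Then the following are equivalent:*

1. *$\Delta_{IS}$ is bounded.*
2. *$\Delta_R$ is bounded.*
3. *$D=\|\tilde\theta\|^2+\sum_{i=1}^n(s_i-1)^2$ is bounded.*

Case (a) is the hypothesis of [1], and case (b) is an extension. In both cases the center, the eigenvectors and the failure region may change with $n$.

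**Proof.** *2 ⇒ 1.* Apply the upper bound in (4) with $P(F)\ge\varepsilon$.

*1 ⇒ 3.* By the lower bound in (4), $\rho^{-2}\le(1+\Delta_{IS}^2)/\varepsilon\le K$ for a constant $K\ge1$. Every factor in (6) is at least $1$, and hence at most $K$. The $i$-th bracket equals $(1+s_i^2)/(2s_i)\ge s_i/2$, so $s_i\le2K$. All denominators in (6) are therefore at most $10K^2$. Since $e^x\ge1+x$, and $\prod_j(1+x_j)\ge\sum_jx_j$ for $x_j\ge0$, it follows that

$$K\ \ge\ \rho^{-2}\ \ge\ \frac{D}{10K^2}.$$

*3 ⇒ 2.* Let $D\le L$ for all $n$. In case (a) the series $\sum_i(s_i-1)^2$ converges, so the positive numbers $2s_i^2-1$ tend to $1$ and have a positive lower bound. Thus (b) holds in either case. Also $s_i+1\le2+\sqrt L$. Applying $1+x\le e^x$ in (7) gives

$$(1+\Delta_R^2)^2\le\exp\Big(\frac1\delta\sum_{i=1}^n\big[(s_i+1)^2(s_i-1)^2+2z_i^2\big]\Big)\le\exp\Big(\frac{(2+\sqrt L)^2L}{\delta}\Big).\qquad\square$$

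In place of statement 3, the condition published in [1] is:

3′. *Both $\|\tilde\theta\|$ and the number of indices $i\le n$ with $s_i\ne1$ are bounded.*

The next result recovers the published equivalence in every case in which it is true.

**Corollary 1.** *In case (a) of Proposition 2, statement 3′ implies statements 1 and 2. It is equivalent to them unless*

$$s_i\neq1\ \text{for infinitely many } i\qquad\text{and}\qquad\sum_{i=1}^\infty(s_i-1)^2<\infty. \tag{8}$$

*If (8) holds and $\|\tilde\theta\|$ is bounded, then 1 and 2 hold but 3′ fails.*

**Proof.** If only finitely many $s_i$ differ from $1$, then 3 and 3′ both say that $\|\tilde\theta\|$ is bounded. If the series diverges, both fail. The remaining case is (8), where 3′ fails and 3 says that $\|\tilde\theta\|$ is bounded. □

One might instead read the hypothesis of [1] as saying that the $s_i$ come from a fixed finite subset of $(1/\sqrt2,\infty)$, with multiplicities that vary with $n$. Then (b) holds, and $\sum_i(s_i-1)^2$ lies between two fixed positive multiples of the number of $s_i\ne1$. On that reading, Proposition 2 gives the equivalence of 1, 2 and 3′ without exception.

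### 5.2. ISD built from random pre-samples

A heuristic argument in [1, Section 5.3] suggests that mixtures centered at random failure samples are not applicable. The lower bound in (4) gives a proof when the number of centers grows subexponentially.

**Proposition 3.** *Let $q$ be standard Gaussian and let Postulate 1 hold. Let $\hat\Theta_1,\dots,\hat\Theta_m$ each have PDF $q(\cdot\mid F)$, not necessarily independently. Let $f=\sum_jw_jf_j$, where $f_j$ is Gaussian with mean $\hat\Theta_j$ and identity covariance. The weights $w_j\ge0$ sum to $1$ and may depend on the pre-samples. Then $\Delta_{IS}$, as a function of the pre-samples, satisfies*

$$\Pr\big(1+\Delta_{IS}^2\le t\big)\le\frac{t\,m}{\varepsilon^2}\Big(\frac23\Big)^{n/2}\qquad\text{for all } t>0. \tag{9}$$

*In particular, $\Delta_{IS}\to\infty$ in probability if $\log m=o(n)$.*

**Proof.** By (6), $\int\sqrt{qf_j}=\exp(-\|\hat\Theta_j\|^2/8)$. Using $\sqrt f\le\sum_j\sqrt{w_jf_j}$ and the Cauchy–Schwarz inequality,

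$$\rho^2\le\Big(\sum_j\sqrt{w_j}\,e^{-\|\hat\Theta_j\|^2/8}\Big)^2\le\sum_je^{-\|\hat\Theta_j\|^2/4}.$$

Since $q(\cdot\mid F)\le q/\varepsilon$ and $\int\phi(x)e^{-x^2/4}dx=\sqrt{2/3}$, the mean of $\rho^2$ is at most $m(2/3)^{n/2}/\varepsilon$. By (4), the event in (9) implies $\rho^2\ge\varepsilon/t$. Markov's inequality completes the proof. □

## 6. Illustrative examples

### 6.1. Example 1

This example shows that the correction is unavoidable. Take $\tilde\theta=0$ and $s_i^2=1+1/i$. These values exceed $1/2$ and do not depend on $n$. The product (7) telescopes:

$$(1+\Delta_R^2)^2=\prod_{i=1}^n\frac{(i+1)^2}{i(i+2)}=\frac{2(n+1)}{n+2}<2.$$

Thus $\Delta_R$ is bounded, and so is $\Delta_{IS}$ under Postulate 1, although no $s_i$ equals $1$.

### 6.2. Example 2

Take $C=s^2I$ with a fixed $s\ne1$, as in the first numerical example of [1]. For any center and any failure region satisfying Postulate 1, (4) and (6) give

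$$1+\Delta_{IS}^2\ge\varepsilon\Big[1+\frac{(s-1)^2}{2s}\Big]^n.$$

Exponential growth, found in [1] for half-spaces, therefore occurs whatever the shape of $F$. The rate is not claimed to be sharp.

### 6.3. Example 3

This example shows that hypotheses (a) and (b) cannot both be dropped. Take $F=\{|\theta_1|\le1\}$, $\tilde\theta=0$ and a diagonal $C$ with $s_1^2=(1+1/n)/2$ and all other $s_i=1$. On $F$,

$$R=s_1\exp\big[(s_1^{-2}-1)\theta_1^2/2\big]\le\sqrt e,$$

so $\Delta_{IS}$ is bounded. However, (7) gives $1+\Delta_R^2=s_1^2\sqrt n\to\infty$.

## 7. Conclusions

The criterion of Au and Beck follows from bounding the unit c.o.v. on both sides by moments of the importance sampling quotient, of orders $1/2$ and $2$. For a Gaussian ISD both moments are explicit products, and the failure region enters only through its probability.

Under the hypotheses of [1], the equivalence between bounded $\Delta_{IS}$ and bounded $\Delta_R$ holds as published. The exact condition on the ISD is a bounded center together with square-summable deviations $s_i-1$. This agrees with the published condition except in case (8).

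## References

[1] Au SK, Beck JL. Important sampling in high dimensions. Structural Safety 2003;25:139–63.

[2] Au SK. On the solution of first excursion problems by simulation with applications to probabilistic seismic performance assessment. PhD thesis, California Institute of Technology, Pasadena, 2001.

[3] Katafygiotis LS, Zuev KM. Geometric insight into the challenges of solving high-dimensional reliability problems. Probabilistic Engineering Mechanics 2008;23:208–18.

[4] Chatterjee S, Diaconis P. The sample size required in importance sampling. Annals of Applied Probability 2018;28:1099–135.

[5] Agapiou S, Papaspiliopoulos O, Sanz-Alonso D, Stuart AM. Importance sampling: intrinsic dimension and computational cost. Statistical Science 2017;32:405–31.

[6] Sanz-Alonso D. Importance sampling and necessary sample size: an information theory approach. arXiv:1608.08814, 2016.

[7] Beh J, Shadmi Y, Simatos F. Insight from the Kullback–Leibler divergence into adaptive importance sampling schemes for rare event analysis in high dimension. Annals of Applied Probability 2025;35.

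[8] Beh J, Flayac E, Morio J, Simatos F. Consistency considerations for rare-event importance sampling. arXiv:2611.10094, 2026.

[9] Kakutani S. On equivalence of infinite product measures. Annals of Mathematics 1948;49:214–24.

[10] Feldman J. Equivalence and perpendicularity of Gaussian processes. Pacific Journal of Mathematics 1958;8:699–708.

[11] Hájek J. On a property of normal distributions of any stochastic process. Czechoslovak Mathematical Journal 1958;8:610–8.

[12] Oosterhoff J, van Zwet WR. A note on contiguity and Hellinger distance. In: Contributions to statistics. Dordrecht: Reidel; 1979. p. 157–66.

[13] van Erven T, Harremoës P. Rényi divergence and Kullback–Leibler divergence. IEEE Transactions on Information Theory 2014;60:3797–820.
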